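\documentclass[12pt]{amsart}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\uL}{\underline\Lambda}

\begin{document}

\title[The critical discount rate]{The critical discount rate for extinction under random and seasonal environmental fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when discounted optimal harvesting exterminates a single species in a fluctuating environment. The population is subject to nondegenerate white noise and is harvested at a bounded rate, without stocking. Its growth rate at low density is bounded and, together with the harvester's forecasts of it, stationary and ergodic from year to year. The marginal profit on the last individuals is bounded above and away from zero. Neither growth nor profit has to be concave.

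We show that the critical discount rate is the upper exponential growth rate $\Lambda$ of the conditional mean of a rare population. It does not depend on prices, costs or density dependence. Above $\Lambda$, every optimal strategy causes extinction in finite time almost surely. Below $\Lambda$, every optimal strategy stops harvesting at low density and the population never reaches zero. The population is then stochastically persistent if its stochastic growth rate is positive and $\Lambda$ is a true limit, as it is under seasons and Markovian switching. Forecasts with a finite horizon leave $\Lambda$ unchanged, but knowledge of the remote future can lower it. Better information alone can therefore turn conservation into extinction.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:int}

One of the oldest questions of bioeconomics is whether a species survives being managed for profit. \citet{C73} showed that it need not, even under a sole owner. In the simplest deterministic model, with concave growth and a constant net price, the owner compares the discount rate $\delta$ with the intrinsic growth rate. The population is exterminated if $\delta$ is the larger of the two and conserved if it is the smaller. A fluctuating environment offers several growth rates to compare with $\delta$, and it is not clear that any of them decides the outcome. In this paper we identify the one that does.

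Our starting point is the framework of \citet{HTU21}. It combines white noise, random regime shifts and seasons, and lets prices and costs depend on time, on chance, on the stock and on the catch. Those authors proved the convergence of numerical schemes for this model and used them to explore the optimal strategies, which are not available in closed form. We show that, when there is no stocking, the fate of the population can be found without computing these strategies.

Earlier criteria mostly concern fluctuations without serial correlation. Independent shocks and linear profits were treated by \citet{R79}, and one-dimensional diffusions by \citet{LES94}, \citet{LO97} and \citet{AS98}. For such diffusions with a constant price, \citet{S26} gives necessary and sufficient conditions for the optimality of barrier strategies and of immediate liquidation. \citet{OR00} and \citet{MR06,MR23} study conservation with independent shocks and nonlinear welfare, allowing infinite marginal welfare at zero. They find that the welfare function matters, so that no comparison of $\delta$ with a growth rate settles the question in their generality.

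The closest work with correlated fluctuations is \citet{SSZ11}. They give a sufficient condition for immediate depletion under regime switching. They also solve a linear example with two regimes, where finiteness of the value amounts to a comparison of $\delta$ with a Perron eigenvalue. We are not aware of a sharp extinction criterion for nonlinear switching models, or for environments that are not Markovian.

We work with bounded coefficients, nondegenerate white noise, and a finite positive margin on the last individuals (Assumptions \ref{a:1} and \ref{a:2}). Let $\mu(t)$ be the per-capita growth rate at low density and let $\G_0$ be what the harvester knows at time $0$. Our contributions are as follows.
\begin{enumerate}
\item In every stationary ergodic environment, the critical discount rate is
\[
\Lambda=\limsup_{n\to\infty}\frac1n\log\E\Big[\exp\int_0^n\mu(t)\,dt\,\Big|\,\G_0\Big].
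\]
Under any optimal strategy, extinction in finite time has probability one if $\delta>\Lambda$ and probability zero if $\delta<\Lambda$.
\item If $\delta<\Lambda$, the harvester voluntarily observes a moratorium at low density. If moreover the upper limit is a limit and the stochastic growth rate is positive, the population is stochastically persistent.
\item With seasons and Markovian switching, $\Lambda$ is a Floquet exponent. Seasons alone leave it at the mean of $\mu$. Random switching of $\mu$ raises it strictly.
\item This difference is due to predictability. Information never raises $\Lambda$, forecasts with a finite horizon do not change it, and perfect foresight lowers it to the mean of $\mu$.
\end{enumerate}

The proofs do not use a Hamilton--Jacobi--Bellman equation. We move a small part of the catch forward or backward in time and estimate the resulting change in profit. Concavity is replaced by the reflection coupling of \citet{LR86}, which controls the perturbation once the population is no longer rare.

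Section \ref{sec:for} contains the model and the main theorem. Section \ref{sec:ext} treats forecasts and prices that rise with rarity. We compute $\Lambda$ in several examples in Section \ref{sec:ex} and discuss the results in Section \ref{sec:disc}. The main proofs are in the appendices.

\section{Model and Results}\label{sec:for}

The environment, including the market, is defined on a probability space $(\Omega_0,\G,\P)$ with a filtration $(\G_t)_{t\ge0}$ satisfying the usual conditions. We think of $\G_t$ as the harvester's knowledge at time $t$, which may include forecasts. The population size obeys
\begin{equation}\label{e:X}
dX(t)=\big[X(t)f(t,X(t))-U(t)\big]dt+\sigma(t)X(t)\,dw(t),\qquad X(0)=x>0,
\end{equation}
where $U(t)\in[0,\bar u]$ is the harvesting rate. Harvesting at rate $u$ from a stock $x$ earns profit at rate $p(t,x,u)$. The random functions $f$, $\sigma$ and $p$ are $(\G_t)$-progressively measurable. We write $\mu(t)=f(t,0)$.

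We use the weak formulation of the control problem. An \emph{admissible strategy} consists of an extension of the environment space, a filtration $\F_t\supset\G_t$ on it satisfying the usual conditions, and $(\F_t)$-progressively measurable processes $(w,U,X)$ such that
\begin{itemize}
\item $\E[Y|\F_t]=\E[Y|\G_t]$ for all $t$ and all bounded $\G$-measurable $Y$;
\item $w$ is a standard Brownian motion for the filtration $\HH_t:=\F_t\vee\G$;
\item $U(t)\in[0,\bar u]$, equation \eqref{e:X} holds, and $X(t)\ge0$ for all $t$.
\end{itemize}
The first condition says that the strategy carries no extra information about the environment. The second makes the white noise independent of the environment. Given $\delta>0$, a strategy is \emph{optimal} if it maximizes
\[
J=\E\int_0^\infty e^{-\delta t}p(t,X(t),U(t))\,dt
\]
over all admissible strategies. The extinction time is $\tau_0=\inf\{t:X(t)=0\}$.

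\begin{asm}\label{a:1}
There is a constant $K\ge1$ such that the following hold at all times and for all realizations of the environment.
\begin{itemize}
\item[\rm(a)] $\sigma(t)$ and $\bar u$ lie in $[1/K,K]$.
\item[\rm(b)] $f(t,\cdot)$ is Lipschitz on bounded sets, with constants that are deterministic and independent of $t$, and with constant $K$ on $[0,1]$. Moreover $|\mu(t)|\le K$, $f\le K$, and $f(t,x)\le0$ for $x\ge K$.
\item[\rm(c)] $p(t,\cdot,\cdot)$ is continuous, $|p(t,x,u)|\le Ku$, and
\begin{align}
|p(t,x,u)-p(t,y,u)|&\le Ku|x-y| &&\text{for } x,y\le1,\label{e:p1}\\
p(t,x,v)-p(t,x,u)&\ge (v-u)/K &&\text{for } x\le 1/K,\ u\le v\le 1/K.\label{e:p2}
\end{align}
\end{itemize}
\end{asm}

Part (c) holds, for a suitable $K$, if $p=u\,\pi(t,x,u)$ and the net price $\pi$ is uniformly bounded, uniformly Lipschitz in $(x,u)$, and bounded below by a positive constant at $x=u=0$.

We call the unit of time a year. For integers $k,n\ge0$ let
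\[
m_{k,n}=\E\Big[\exp\int_k^{k+n}\mu(t)\,dt\,\Big|\,\G_k\Big],
\]
and collect the data of year $k$ in
\[
\xi_k=\Big(\int_k^{k+1}\mu(t)\,dt,\ \int_k^{k+1}\sigma^2(t)\,dt,\ m_{k,1},\,m_{k,2},\dots\Big).
\]

\begin{asm}\label{a:2}
The law of $(\xi_k)_{k\ge0}$ is stationary and ergodic, or has a bounded density with respect to a stationary ergodic law.
\end{asm}

The bounded density lets us fix the initial regime of a Markov chain. The assumption holds in particular if there is an invertible ergodic measure preserving map $\vartheta$ of $\Omega_0$ with
\begin{equation}\label{e:shift}
\mu(t+1)=\mu(t)\circ\vartheta,\qquad \sigma(t+1)=\sigma(t)\circ\vartheta,\qquad \G_{t+1}=\vartheta^{-1}\G_t .
\end{equation}
Only shifts by whole years appear, so seasons are allowed. The market and the density dependence need not be stationary. By the ergodic theorem, the limits
\[
\bar\mu=\lim_{t\to\infty}\frac1t\int_0^t\mu(s)\,ds,\qquad r=\lim_{t\to\infty}\frac1t\int_0^t\Big(\mu(s)-\frac{\sigma^2(s)}2\Big)ds
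\]
exist and are constant. The number $r$ is the stochastic growth rate, and $r>0$ is the usual condition for persistence without harvesting.

\begin{lem}\label{l:const}
Under Assumptions \ref{a:1} and \ref{a:2}, the quantities
\[
\Lambda=\limsup_{n\to\infty}\frac1n\log m_{k,n},\qquad \uL=\liminf_{n\to\infty}\frac1n\log m_{k,n}
\]
are almost surely constant and do not depend on $k$. They satisfy $r<\bar\mu\le\uL\le\Lambda$.
\end{lem}

We can now state the main result.

\begin{thm}\label{t:main}
Suppose Assumptions \ref{a:1} and \ref{a:2} hold. Let $\delta>0$ and $x>0$, and consider any optimal strategy.
\begin{itemize}
\item[\rm(i)] If $\delta>\Lambda$, then $\P(\tau_0<\infty)=1$.
\item[\rm(ii)] If $\delta<\Lambda$, then $\P(\tau_0<\infty)=0$. Moreover, there is a $(\G_t)$-adapted process $\ell$, almost surely bounded away from zero on bounded time intervals, such that
\[
U(t)=0\quad\text{for almost every $(t,\omega)$ with } X(t)<\ell(t).
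\]
The process $\ell$ depends neither on $x$ nor on the optimal strategy.
\item[\rm(iii)] If $\delta<\uL$ and $r>0$, then
\[
\lim_{\e\to0}\ \sup_{t\ge0}\ \P\big(X(t)<\e\big)=0 .
\]
\end{itemize}
\end{thm}

The conclusion of (iii) is stochastic boundedness in the sense of \citet{Ch82}. This is what we mean by stochastic persistence.

\textit{\textbf{Biological interpretation}: An individual left in a rare population is an investment whose expected size after $n$ years is $m_{k,n}$. If this outgrows discounting, the last individuals are worth more alive than any bounded price. If it falls behind, the time comes when the owner sells all of them, even though the species might persist if left alone.}

The next result shows that the theorem is not vacuous. It covers linear revenue with convex costs, and puts no further condition on the growth law.

\begin{prop}\label{p:exist}
If Assumption \ref{a:1} holds and $p(t,x,\cdot)$ is concave, then an optimal strategy exists.
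\end{prop}

\subsection{Seasons and Markovian switching}\label{sec:markov}

Let $\alpha(t)$ be an irreducible finite Markov chain with respect to $(\G_t)$, with generator $Q=(q_{ij})$, stationary distribution $\nu$ and arbitrary initial state. Suppose that $\mu(t)=\mu(t,\alpha(t))$ and $\sigma(t)=\sigma(t,\alpha(t))$, where $\mu(\cdot,i)$ and $\sigma(\cdot,i)$ are deterministic and have period one. This is the setting of \citet{HTU21}, with noise proportional to population size. The filtration may also carry an independent price process. By the Perron--Frobenius theorem for the monodromy matrix, there is exactly one number $\lambda$ for which
\begin{equation}\label{e:floquet}
\partial_t\phi(t,i)+\sum_jq_{ij}\phi(t,j)+\mu(t,i)\phi(t,i)=\lambda\phi(t,i)
\end{equation}
has a positive solution of period one.

\begin{cor}\label{c:markov}
In this setting, suppose Assumption \ref{a:1} holds. Then Theorem \ref{t:main} applies with $\uL=\Lambda=\lambda$, and $\ell$ can be taken to be a positive constant. Furthermore, $\Lambda=\bar\mu$ if $\mu(t,i)$ is independent of $i$ for almost every $t$, and $\Lambda>\bar\mu$ otherwise.
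\end{cor}

\begin{rem}
Theorem \ref{t:main} says nothing about $\delta=\Lambda$. For $\uL\le\delta<\Lambda$ it excludes extinction in finite time but does not assert persistence. This range is empty in Corollary \ref{c:markov} and in all the examples of Section \ref{sec:ex}.
\end{rem}

\section{Extensions}\label{sec:ext}

\subsection{Forecasts}

We now keep the population and the market fixed, and change only what the harvester knows.

\begin{thm}\label{t:info}
Suppose Assumption \ref{a:1} holds. Let $\G_t\subset\G'_t$ be two filtrations that satisfy Assumption \ref{a:2}, with exponents $\Lambda,\uL$ and $\Lambda',\uL'$.
\begin{itemize}
\item[\rm(a)] $\Lambda'\le\Lambda$ and $\uL'\le\uL$.
\item[\rm(b)] If $\G'_0\subset\G_h$ for some $h<\infty$, then $\Lambda'=\Lambda$ and $\uL'=\uL$.
\item[\rm(c)] If the path of $\mu$ is $\G'_0$-measurable, then $\Lambda'=\uL'=\bar\mu$.
\end{itemize}
Moreover, if \eqref{e:shift} holds and $\e>0$, there is such a filtration $(\G'_t)$ with $\Lambda'\le\bar\mu+\e$ that adds to $(\G_t)$ only one binary signal per year. Each signal equals $1$ with probability at least $1-\e$.
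\end{thm}

\textit{\textbf{Biological interpretation}: Suppose $r>0$ and $\bar\mu<\delta<\uL$. The owner conserves the population, and still does so if given an exact forecast for any fixed number of years ahead. If the whole future of the environment is revealed, the same owner exterminates it. What protected the species was the chance of an exceptionally long favorable period.}

\subsection{Prices that rise with rarity}

The price of some species increases without bound as they become rare \citep{Co06}. Suppose the unit price is proportional to $x^{\theta-1}$, where $0<\theta<1$. We take as control the flow of sales $V=\theta X^{\theta-1}U$, and require $V\in[0,\bar u]$ in place of $U\in[0,\bar u]$. Thus the market limits spending and not catch. Let the profit rate be $p(t,X^\theta,V)$, and put
\[
\mu_\theta(t)=\theta\mu(t)-\tfrac12\theta(1-\theta)\sigma^2(t).
\]

\begin{cor}
Suppose Assumption \ref{a:1} holds, and that Assumption \ref{a:2} holds with $\mu_\theta$ in place of $\mu$. Then Theorem \ref{t:main} holds for this problem, with $\Lambda$ and $\uL$ computed from $\mu_\theta$.
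\end{cor}

\begin{proof}
By It\^o's formula up to $\tau_0$, the process $Y=X^\theta$ solves \eqref{e:X} with control $V$, noise intensity $\theta\sigma$, and per-capita growth rate $\theta f(t,y^{1/\theta})-\frac12\theta(1-\theta)\sigma^2$. These data satisfy Assumption \ref{a:1} with a larger $K$. The stochastic growth rate of $Y$ is $\theta r$.
\end{proof}

For constant coefficients the critical rate is $\theta\mu-\frac12\theta(1-\theta)\sigma^2$. White noise does not enter the critical rate when prices are bounded, but it lowers that rate when rarity is valued.

\section{Examples}\label{sec:ex}

After restriction to nonnegative harvesting rates, Assumption \ref{a:1} covers the Verhulst--Pearl and Nisbet--Gurney models of \citet{HTU21}. It also covers their quadratic and seasonal costs, their two decreasing demand curves, and their example of a stochastic price.

\subsection{Random and periodic regimes}

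Let $\mu$ switch between $\bar\mu+d$ and $\bar\mu-d$ at rate $q$ in each direction. Then \eqref{e:floquet} gives
\[
\Lambda=\bar\mu+\sqrt{q^2+d^2}-q .
\]
This decreases from the growth rate of the better regime to $\bar\mu$ as switching becomes faster. Adding the same seasonal term of mean zero to both regimes does not change it. The baseline switching parameters of \citet{HTU21} are $\bar\mu=2.5$, $d=0.5$ and $q=0.1$. They give $\Lambda\approx2.91$, far above the discount rate $0.02$ used there.

For a slowly growing species the distinctions matter. Take $\bar\mu=0.03$, $d=0.04$, $q=0.03$, $\sigma=0.1$ and $\delta=0.04$, so that $r=0.025$. For any density dependence and any market allowed by Assumption \ref{a:1}, optimal harvesting has the following outcomes.

\begin{center}
\begin{tabular}{lcl}
Regime changes & $\Lambda$ & Outcome\\ \hline
random, observed as they occur & $0.05$ & persistence\\
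random, known $100$ years ahead & $0.05$ & persistence\\
random, all known in advance & $0.03$ & extinction\\
periodic, with equal durations & $0.03$ & extinction
\end{tabular}
\end{center}
For the last row, apply Theorem \ref{t:main} with the period as the unit of time.

\subsection{Autoregressive noise}

Let $\mu(t)=\bar\mu+z_{\lfloor t\rfloor}$, where $z_k=\varrho z_{k-1}+\epsilon_k$ is stationary, $|\varrho|<1$, and the $\epsilon_k$ are bounded, centered, independent and identically distributed. The harvester observes the past and present of $z$. Since
\[
\sum_{k=0}^{n-1}z_k=\frac{1-\varrho^n}{1-\varrho}\,z_0+\sum_{j=1}^{n-1}\frac{1-\varrho^{n-j}}{1-\varrho}\,\epsilon_j,
\]
we obtain
\[
\uL=\Lambda=\bar\mu+\log\E\exp\frac{\epsilon_0}{1-\varrho}.
\]

\subsection{Regimes with heavy-tailed durations}

Let $\mu$ alternate between $\mu_-<\mu_+$ according to a stationary alternating renewal process with integer durations of finite mean, observed as it evolves. Suppose the duration $D$ of a favorable period satisfies $n^{-1}\log\P(D>n)\to0$. Given $\G_0$, there is some year $j\ge1$ in which a favorable period starts with positive probability. Hence $m_{0,n}\ge c\,\P(D>n)e^{\mu_+n}$ for a random $c>0$, and $\uL=\Lambda=\mu_+$. This holds however small the fraction of favorable years is.

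\section{Discussion}\label{sec:disc}

\citet{LC69} observed that the mean of a population can grow while almost every trajectory dies out. For this reason the theory of persistence is built on the stochastic growth rate $r$. Our results show that an exploited population is governed by both rates. The growth rate of the conditional mean decides whether the owner spares a rare population. Positivity of $r$ then ensures recovery, at least when $\uL=\Lambda$.

They also explain why random and seasonal fluctuations act differently. By Theorem \ref{t:info}, a random environment that is known in advance has the same critical rate as a periodic one with the same mean. The value of short-term forecasts to a harvester was studied by \citet{CPS01}, and \citet{B22} showed that choosing among imperfect models by forecast skill can harm a stock. In our setting the model is correct and the decisions are optimal. The mechanism is closer to the argument of \citet{W98} that the most favorable scenario dominates the value of the distant future.

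The scope of the results should be kept in mind. We exclude costs that make the last individuals unprofitable, effort limits of the form $U\le cX$, and marginal welfare that is infinite at zero catch. White noise is used to bring a large population down to low density, so the extinction time in Theorem \ref{t:main}(i) may be long. The moratorium level may be very small when $\delta$ is close to $\Lambda$, and demographic stochasticity would then matter. It would be interesting to find the corresponding criteria for structured populations and for models with stocking.

\appendix

\section{Preliminaries}

We write $\P^*$ for the stationary ergodic law in Assumption \ref{a:2}, extended to sequences indexed by $\mathbb Z$.

\subsection{The exponents}

Let $Y_n>0$ be integrable and let $\mathcal A\subset\mathcal A'$ be $\sigma$-algebras. The ratio $\E[Y_n|\mathcal A']/\E[Y_n|\mathcal A]$ has mean one. By Markov's inequality and the Borel--Cantelli lemma, almost surely
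\begin{equation}\label{e:info}
\E[Y_n|\mathcal A']\le n^2\,\E[Y_n|\mathcal A]\quad\text{for all large } n .
\end{equation}
This is the principle behind the theorem of \citet{DIR96} that long interest rates never fall. We apply it to $Y_n=\exp\int_0^n\mu$, for which $\E[Y_n|\G_k]=Y_k\,m_{k,n-k}$ when $n\ge k$.

\begin{proof}[Proof of Lemma \ref{l:const}]
Let $\Lambda_k=\limsup_n n^{-1}\log m_{k,n}$. By \eqref{e:info} this sequence is nonincreasing almost surely, and hence with positive $\P^*$-probability. Suppose $\Lambda_0$ were not constant under $\P^*$. By ergodicity there would be a $c$ such that, $\P^*$-almost surely, both $\Lambda_k<c$ and $\Lambda_k>c$ occur infinitely often. This is a contradiction. The same argument applies to the lower limit. Taking $\mathcal A=\G_0$ and $\mathcal A'=\G$ in \eqref{e:info} gives $\bar\mu\le\uL$. Finally, $r<\bar\mu$ because $\sigma\ge1/K$.
\end{proof}

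\begin{proof}[Proof of Theorem \ref{t:info}]
Part (a) is \eqref{e:info} for $\G_0\subset\G'_0$. For (b), take $h$ to be an integer, apply \eqref{e:info} to $\G'_0\subset\G_h$, and use that the exponents do not depend on $k$. In (c) we have $\E[Y_n|\G'_0]=Y_n$.

For the last assertion, let $\beta_0$ be the indicator of the event that $Y_n\le Le^{(\bar\mu+\e)n}$ for all $n$. For large $L$ this event has probability at least $\max(1-\e,1/2)$. Put $\beta_k=\beta_0\circ\vartheta^k$ for $k\in\mathbb Z$, and let $(\G'_t)$ be the usual augmentation of $\G_t\vee\sigma(\beta_k:k\le t)$. It satisfies \eqref{e:shift}. On $\{\beta_0=1\}$ we have $\E[Y_n|\G'_0]\le Le^{(\bar\mu+\e)n}$. Since $\Lambda'$ is constant, $\Lambda'\le\bar\mu+\e$.
\end{proof}

\subsection{Linearization}

For an admissible strategy and $a\ge0$, define
\[
G(s,t)=\exp\Big(\int_s^t\big(\mu-\tfrac12\sigma^2\big)dv+\int_s^t\sigma\,dw\Big),\qquad G_a(s,t)=e^{2Ka(t-s)}G(s,t),
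\]
and $S(s,T)=\sup_{s\le v\le t\le T}G_1(v,t)$. Given $\HH_s$, the process $\int_s^t\sigma\,dw$ is a Brownian motion run on a deterministic clock of speed at most $K^2$. Hence there is $C_0=C_0(K)$ such that, for $s\le T\le s+n$ and $n\ge1$,
\begin{equation}\label{e:mom}
\E[G(s,T)|\F_s]=\E\big[e^{\int_s^T\mu}\big|\G_s\big],\qquad \E[S(s,T)^2|\F_s]\le e^{C_0n}.
\end{equation}
Let $\widehat G(s,t)=G(s,t)\exp\int_s^t(f(v,X(v))-\mu(v))dv$, so that $\widehat G\le G_1$. Variation of constants gives
\begin{equation}\label{e:voc}
X(t)=\widehat G(s,t)\Big(X(s)-\int_s^t\frac{U(v)}{\widehat G(s,v)}\,dv\Big).
\end{equation}
Since $X\ge0$, the state $0$ is absorbing, and
\begin{equation}\label{e:small}
\sup_{s\le t\le T}X(t)\le X(s)S(s,T),\qquad\int_s^TU(t)\,dt\le X(s)S(s,T).
\end{equation}

Let $X'$ solve \eqref{e:X} with the same $w$ and another control $U'$. As long as $X$ and $X'$ lie in $[0,a]$ with $a\le1$, the gap $\Delta=X'-X$ satisfies
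\begin{equation}\label{e:gap}
d\Delta=\big[(\mu+\psi)\Delta-(U'-U)\big]dt+\sigma\Delta\,dw,\qquad|\psi|\le2Ka,
\end{equation}
for a progressively measurable $\psi$. Indeed,
\[
x'f(x')-xf(x)-\mu\,(x'-x)=(x'-x)\big(f(x')-f(0)\big)+x\big(f(x')-f(x)\big).
\]
With $\widetilde G(s,t)=G(s,t)\exp\int_s^t\psi\le G_a(s,t)$, we get
\begin{equation}\label{e:gap2}
\Delta(t)=\widetilde G(s,t)\Delta(s)+\int_s^t\widetilde G(v,t)\big(U(v)-U'(v)\big)dv .
\end{equation}

\subsection{Existence}

We use the following compactness theorem \citep{JM81,B84}. Let $E$ be a Polish space, and let $R_j$ be probability measures on $\Omega_1\times E$ with a common first marginal and tight second marginals. Then there are a subsequence and a probability measure $R$ with the same first marginal such that $\limsup_j\int h\,dR_j\le\int h\,dR$ for every bounded measurable $h$ that is upper semicontinuous in the second variable.

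\begin{proof}[Proof of Proposition \ref{p:exist}]
Let $\Omega_1$ be the product of $\Omega_0$ with Wiener space, and let $\mathcal K_t=\G_t\vee\sigma(w(s):s\le t)$. Let $E$ consist of the pairs of continuous paths $(X,Z)$ with $X\ge0$, $Z(0)=0$ and $Z$ nondecreasing and $\bar u$-Lipschitz. Give $E$ the topology of locally uniform convergence. With $Z=\int_0^\cdot U$, each admissible strategy induces a law on $\Omega_1\times E$ with two properties.

First, for all $t$,
\[
\frac{X(t)}{G(0,t)}=x+\int_0^t\frac{X(s)\big(f(s,X(s))-\mu(s)\big)ds-dZ(s)}{G(0,s)} .
\]
Second, $\E[(Y-\E[Y|\mathcal K_t])\varphi]=0$ for every bounded random variable $Y$ on $\Omega_1$ and every bounded continuous function $\varphi$ of $(X,Z)|_{[0,t]}$. To see this, take $Y$ to be a product of a function of the environment, a function of $w|_{[0,t]}$ and a function of the later increments of $w$.

Conversely, a law with the given first marginal and these two properties defines an admissible strategy. Take for $U$ the upper left derivative of $Z$, and for $(\F_t)$ the usual augmentation of $\mathcal K_t\vee\sigma((X,Z)|_{[0,t]})$. The same products $Y$ verify the first two conditions of admissibility.

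Along a maximizing sequence, the laws of $(X,Z)$ are tight by \eqref{e:mom}, \eqref{e:small} and the first property. That property defines a closed subset of $E$ for each point of $\Omega_1$, so both properties pass to the limit $R$. The payoff $\int_0^\infty e^{-\delta t}p(t,X,\dot Z)dt$ is bounded. It is upper semicontinuous on $E$, because convergence of $Z$ implies weak convergence of $\dot Z$ and $p$ is continuous and concave in $u$. Thus $R$ is optimal.
\end{proof}

\section{The value of a surplus and the cost of a deficit}

Fix an admissible strategy $(w,U,X)$, a stopping time $\rho$ and an $\F_\rho$-measurable $y\ge0$. All statements below are made on $\{\rho<\infty\}$. A \emph{continuation from} $(\rho,y)$ is a progressively measurable triple $(w',U',X')$ on $[\rho,\infty)$ that solves \eqref{e:X} with $X'(\rho)=y$, $X'\ge0$ and $U'\in[0,\bar u]$, where $dw'=\pm dw$ with a predictable sign. Its \emph{gain} is
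\[
\E\Big[\int_\rho^\infty e^{-\delta t}\big(p(t,X',U')-p(t,X,U)\big)dt\,\Big|\,\F_\rho\Big].
\]
By L\'evy's characterization, changing the sign of $dw$ produces another $(\HH_t)$-Brownian motion. A strategy on the same space that reaches $y$ at time $\rho$ and then follows a continuation is therefore admissible.

Put $a_0=u_0=1/(2K)$. In this appendix, constants depend only on $K$, $\delta$ and any subscript $a$.

\begin{lem}\label{l:mirror}
For $a\in(0,a_0]$ there is $C_a$ with the following property. If $\max(y,X(\rho))=a$, then some continuation from $(\rho,y)$ has gain at least $-C_ae^{-\delta\rho}|y-X(\rho)|$.
\end{lem}

\begin{proof}
If $\min(y,X(\rho))<a/2$, take $U'=0$ and use $|p|\le K^2$.

Otherwise take $U'=0$ and $dw'=-dw$ until the first time $\zeta$ at which $X'=X$ or one of the two processes reaches $a/4$ or $2a$. If they meet, copy $dw$ and $U$ from then on. If not, keep $U'=0$.

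On $[\rho,\zeta]$ the process $D=|X'-X|\le 2a$ has drift bounded by $5K$, and its diffusion coefficient has absolute value $\sigma(X+X')\ge a/(2K)$. For a large enough $b$, the drift of $1-e^{-bD}$ is therefore at most $-c_a<0$. Optional stopping gives
\[
\E[\zeta-\rho\,|\,\F_\rho]\le b\,|y-X(\rho)|/c_a .
\]
Let $\chi\ge0$ be a smooth function that vanishes on $[a/2,a]$ and equals $1$ at $a/4$ and $2a$. The conditional probability that the processes have not met at time $\zeta$ is at most $\E[\chi(X(\zeta))+\chi(X'(\zeta))|\F_\rho]$. By It\^o's formula this is at most a constant times $\E[\zeta-\rho|\F_\rho]$. Finally, the discounted loss is at most
\[
K^2e^{-\delta\rho}\big(\zeta-\rho+\delta^{-1}\one_{\{X'(\zeta)\ne X(\zeta)\}}\big).\qedhere
\]
\end{proof}

\begin{lem}\label{l:surplus}
There is $x_1\in(0,a_0]$ with the following property. If $X(\rho)\le y\le x_1$, then some continuation from $(\rho,y)$ has gain at least $e^{-\delta\rho}(y-X(\rho))/(2K)$.
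\end{lem}

\begin{proof}
We will choose $x_1<a\le a_0$ and $A>0$. Take $dw'=dw$ and $U'=\max(U,u_0)$ until the first time $\zeta$ at which $\Delta=0$ or $X'=a$. In the first case copy the given strategy from then on. In the second case use Lemma \ref{l:mirror}.

On $[\rho,\zeta]$ we have $0\le X\le X'\le a$. By \eqref{e:p1} and \eqref{e:p2},
\[
p(t,X',U')-p(t,X,U)\ge(U'-U)/K-K^2\Delta .
\]
Let $\Psi(t)=e^{-\delta t}\Delta(t)\,(1/K-AX'(t))$. By \eqref{e:gap}, the drift of $\Psi$ is $e^{-\delta t}$ times
\begin{align*}
&(1/K-AX')\big[(\mu+\psi-\delta)\Delta-(U'-U)\big]-A\Delta\big[X'f(t,X')-U'+\sigma^2X'\big]\\
&\qquad\ge-(U'-U)/K+\Delta\,\big[Au_0-C_1-C_1Aa\big],
\end{align*}
where $C_1$ depends only on $K$ and $\delta$. Choose $a=\min(a_0,u_0/(2C_1))$. Then choose $A$ so that $Au_0/2\ge C_1+K^2$ and $Aa\ge1/K+C_a$. With these choices
\[
\Psi(t)+\int_\rho^te^{-\delta s}\big(p(s,X',U')-p(s,X,U)\big)ds,
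\]
stopped at $\zeta$, is a bounded submartingale.

On $\{\zeta<\infty\}$ the gain from time $\zeta$ on is at least $\Psi(\zeta)$. Indeed, both vanish if $\Delta(\zeta)=0$, and otherwise $\Psi(\zeta)\le-C_ae^{-\delta\zeta}\Delta(\zeta)$. On $\{\zeta=\infty\}$ we have $\Psi(t)\to0$. The total gain is thus at least $\Psi(\rho)$, and the lemma holds with $x_1=1/(2KA)\le a/2$.
\end{proof}

\begin{lem}\label{l:deficit}
For $a\in(0,a_0]$ there is $C'_a$ with the following property. If $y\le X(\rho)\le a$, then some continuation from $(\rho,y)$ has gain at least
\[
-C'_a\,(X(\rho)-y)\,\E\Big[e^{-\delta\rho}+\int_\rho^\infty e^{-\delta t}G_a(\rho,t)\,dt\,\Big|\,\F_\rho\Big].
\]
\end{lem}

\begin{proof}
Let $\zeta\ge\rho$ be the first time at which $X=a$. Before $\zeta$ take $dw'=dw$, with $U'=U$ until $X'$ reaches $0$ and $U'=0$ afterwards. At $\zeta$ use Lemma \ref{l:mirror}.

On $[\rho,\zeta]$ the deficit $\Gamma=X-X'$ is nonnegative. This follows from \eqref{e:gap2} until $X'$ reaches $0$, and is clear afterwards. Since $U\ge U'$, \eqref{e:gap2} also gives
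\begin{equation}\label{e:def}
\Gamma(t)\le\Gamma(\rho)G_a(\rho,t).
\end{equation}
Put $I=\E[\int_\rho^\zeta e^{-\delta t}\Gamma\,dt|\F_\rho]$. Applying \eqref{e:gap} to the bounded process $e^{-\delta t}\Gamma(t)$ yields
\[
\E\Big[e^{-\delta\zeta}\Gamma(\zeta)\one_{\{\zeta<\infty\}}+\int_\rho^\zeta e^{-\delta t}(U-U')\,dt\,\Big|\,\F_\rho\Big]\le e^{-\delta\rho}\Gamma(\rho)+2KI .
\]
Before $\zeta$ we have $U'\in\{U,0\}$, and so
\[
p(t,X',U')-p(t,X,U)\ge-K^2\Gamma-K(U-U').
\]
The gain is therefore at least $-K^2I-(K+C_a)(e^{-\delta\rho}\Gamma(\rho)+2KI)$. Now bound $I$ using \eqref{e:def}.
\end{proof}

\section{Extinction}

Let $\delta>\Lambda$. Fix $\eta>0$ with $\Lambda<\delta-2\eta$, and let $a=\min(a_0,\eta/(2K))$. Call year $k$ \emph{poor} if
\[
m_{k,n}\le Le^{(\delta-2\eta)n}\quad\text{for all }n\ge0 .
\]
This event belongs to $\G_k$. We fix $L$ so large that it has positive $\P^*$-probability. Then almost surely there are infinitely many poor years.

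If a small population were unlikely to be exhausted soon after a poor year, it would pay to sell a little more of it at once. The next lemma makes this precise.

\begin{lem}\label{l:ext}
There are $x_2\in(0,a)$, $q>0$ and an integer $N\ge1$ such that, for every optimal strategy and every $k$,
\[
\P\big(X(k+N)=0\,|\,\F_k\big)\ge q\quad\text{on }B_k:=\{k\text{ is poor},\ X(k)\le x_2\}.
\]
\end{lem}

\begin{proof}
Let $B\in\F_k$ be a subset of $B_k\cap\{X(k)>0\}$ with positive probability, and write $\P_B$, $\E_B$ for conditioning on $B$. It is enough to show that $\P_B(X(k+N)=0)\ge q$. We change the strategy only on $B$ and after time $k$. To shorten the formulas we take $k=0$. In general all profits are multiplied by $e^{-\delta k}$, and the constants are the same. Write $S=S(0,N)$.

For $\e\in(0,u_0]$, use the same noise and the control
\[
U'(t)=U(t)+\e\,\one_{\{t\le1,\ U(t)\le u_0\}}
\]
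until the time $\rho=N\wedge\inf\{t:X'(t)=0\text{ or }X(t)=a\}$. Then continue as in Lemma \ref{l:deficit}. By \eqref{e:gap2}, on $[0,\rho]$,
\[
0\le X(t)-X'(t)\le\e H(t),\qquad H(t):=\int_0^{t\wedge1}G_a(s,t)\,ds .
\]
We have $H(t)\le S$ for $t\le N$, and $H(\rho)G_a(\rho,t)\le H(t)$ for $t\ge\rho$. Since the year is poor, \eqref{e:mom} gives
\begin{equation}\label{e:H}
\E_BH(t)\le e^{\eta t+2K}\,\E_B\,m_{0,\lfloor t\rfloor}\le Ce^{(\delta-\eta)t},\qquad t\ge1 .
\end{equation}
Here and below, $C$ is independent of $N$, $x_2$, $\e$ and $B$, while $C_N$ may also depend on $N$.

By \eqref{e:small}, $\int_0^NU\le x_2S$. So the set of times in $[0,1]$ at which $U>u_0$ has length at most $x_2S/u_0$. By \eqref{e:p1} and \eqref{e:p2}, the change in discounted profit before $\rho$ is at least
\[
\e\Big[\frac{e^{-\delta}}K\Big(\one_{\{\rho=N\}}-\frac{x_2S}{u_0}\Big)-Kx_2S^2\Big].
\]
By Lemma \ref{l:deficit} and \eqref{e:H}, the expected loss after $\rho$ is at most
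\[
C'_a\e\,\E_B\Big[e^{-\delta\rho}H(\rho)+\int_\rho^\infty e^{-\delta t}H(t)\,dt\Big]\le C\e\Big((N+1)\,\E_B\big[S\one_{\{\rho<N\}}\big]+e^{-\eta N}\Big).
\]
The total expected change cannot be positive. Put $q_\e=\P_B(\rho<N)$. Dividing by $\e$ and using \eqref{e:mom} and the Cauchy--Schwarz inequality, we find
\[
e^{-\delta}/K\le Ce^{-\eta N}+C_N\big(x_2+\sqrt{q_\e}\big).
\]
Choose $N$, and then $x_2$, so that $Ce^{-\eta N}$ and $C_Nx_2$ are each at most $e^{-\delta}/(3K)$. Then
\[
q_\e\ge2q:=\big(e^{-\delta}/(3KC_N)\big)^2\quad\text{for every }\e .
\]
Using \eqref{e:mom}, decrease $x_2$ so that also $\P_B(x_2S\ge a)\le q$.

On the event $\{X(N)>0,\ x_2S<a\}$ the path of $X$ on $[0,N]$ lies in a compact subset of $(0,a)$. Since $X'\ge X-\e S$ up to $\rho$, we have $\rho=N$ on this event for all small $\e$. Letting $\e\to0$ gives $2q\le\P_B(X(N)=0)+q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
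We first show that $B_k$ occurs infinitely often. Let $W(x)=\sqrt{1+x}$. The drift of $W(X)$ is
\[
\frac{Xf(t,X)-U}{2\sqrt{1+X}}-\frac{\sigma^2X^2}{8(1+X)^{3/2}}\le C-\frac{W(X)}{32K^2},
\]
because $f\le0$ on $[K,\infty)$. Since $w$ is an $(\HH_t)$-Brownian motion, $\E[W(X(t))|\G]$ is bounded by a deterministic constant, uniformly in $t$. The poor years $1\le k_1<k_2<\dots$ are $\G$-measurable. Hence $\sup_j\E W(X(k_j-1))<\infty$, and Fatou's lemma gives $\liminf_jX(k_j-1)<\infty$ almost surely.

By \eqref{e:voc}, $X(k)\le G_1(k-1,k)X(k-1)$. Given $\HH_{k-1}$, the variable $\log G_1(k-1,k)$ is Gaussian with mean at most $3K$ and variance in $[K^{-2},K^2]$. It follows that $\sum_k\P(B_k|\HH_{k-1})=\infty$ almost surely. By the conditional Borel--Cantelli lemma, $B_k$ occurs infinitely often.

Lemma \ref{l:ext} now shows that $\P(\tau_0<\infty|\F_k)\ge q$ for infinitely many $k$. This martingale converges almost surely to $\one_{\{\tau_0<\infty\}}$, so the limit equals one.
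\end{proof}

\section{Moratorium and persistence}

For an integer $T$ and $0\le t\le T$, let $M(t,T)$ be the right-continuous version of
\[
\E\Big[\exp\int_t^T(\mu(s)-\delta)\,ds\,\Big|\,\G_t\Big].
\]
This is the expected discounted return on an individual left in a rare population until time $T$. The following lemma uses only Assumption \ref{a:1}.

\begin{lem}\label{l:mor}
Let $K_0=2eK(K+2)$. There is $\kappa=\kappa(K,\delta)>0$ such that the following holds for all integers $T\ge n\ge1$. Every optimal strategy has $U(t)=0$ for almost every $(t,\omega)$ with
\[
T-n\le t\le T,\qquad M(t,T)\ge K_0,\qquad X(t)<e^{-\kappa n}.
\]
\end{lem}

\begin{proof}
Choose $\kappa$ so that $(K+n/x_1)e^{(C_0-\kappa)n}\le1$ for all $n\ge1$. In particular $e^{-\kappa n}<x_1/n$.

Fix a rational $s_0\in[T-n,T)$. We change the strategy on the event $\{X(s_0)<e^{-\kappa n}\}$ from time $s_0$ on, keeping the same noise. Define
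\begin{align*}
\tau&=T\wedge\inf\{t\ge s_0:X'(t)=e^{-\kappa n}\},\\
\rho&=T\wedge\inf\{t\ge s_0:X'(t)=x_1/n\},\\
I&=\{t\in[s_0,\tau):M(t,T)\ge K_0\}.
\end{align*}
Off that event let $I$ be empty. Up to time $\rho$, take $U'=0$ on $I$ and $U'=U$ elsewhere. By \eqref{e:gap2},
\[
\Delta(t)=\int_{I\cap[s_0,t]}\widetilde G(s,t)U(s)\,ds\ge0,\qquad t\le\rho .
\]
At time $\rho$ continue as in Lemma \ref{l:surplus}.

Before $\rho$, the profit rate falls by at most $KU$ on $I$ and by at most $KU'\Delta$ elsewhere. By Fubini's theorem, the change in $J$ is at least $\E\int_Ie^{-\delta s}U(s)Y(s)\,ds$, where
\[
Y(s)=-K+\frac{e^{-\delta(\rho-s)}\widetilde G(s,\rho)}{2K}-K\int_s^\rho\widetilde G(s,t)U'(t)\,dt .
\]

Let $s\in I$ and $S=S(s,T)$. Since $X'(s)\le e^{-\kappa n}$, the bounds \eqref{e:small} for $X'$ on $[s,\rho]$ give
\[
\int_s^\rho U'(t)\,dt\le e^{-\kappa n}S,\qquad\one_{\{\rho<T\}}\le\frac n{x_1}e^{-\kappa n}S .
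\]
On $\{\rho=T\}$ both populations stay in $[0,x_1/n]$ during $[s,T]$. There $|\int_s^T\psi|\le2Kx_1\le1$, so $\widetilde G(s,T)\ge G(s,T)/e$. Since $G$ and $\widetilde G$ are at most $S$, we obtain
\[
Y(s)\ge-K+\frac{e^{-\delta(T-s)}G(s,T)}{2eK}-\Big(K+\frac n{x_1}\Big)e^{-\kappa n}S^2 .
\]
By \eqref{e:mom}, the conditional expectation of the right side given $\F_s$ is at least $-K+M(s,T)/(2eK)-1$. This is at least $1$ on the event $\{s\in I\}\in\F_s$. The change in $J$ is therefore at least $\E\int_Ie^{-\delta s}U(s)\,ds$.

Optimality forces $U=0$ almost everywhere on $I$. Then $X'=X$ up to $\rho$, so $\tau$ is the minimum of $T$ and the first time after $s_0$ at which $X$ itself reaches $e^{-\kappa n}$. By continuity, every $t\in(T-n,T)$ with $X(t)<e^{-\kappa n}$ lies in such an interval $[s_0,\tau)$ for some rational $s_0$.
\end{proof}

With the convention $\inf\emptyset=\infty$, define
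\[
n(t)=\inf\{n\ge1:M(t,\lfloor t\rfloor+n)\ge K_0\},\qquad\ell(t)=e^{-\kappa n(t)},
\]
and $n_k=\sup_{k\le t<k+1}n(t)$. By Lemma \ref{l:mor}, every optimal strategy has $U=0$ almost everywhere on $\{X<\ell\}$. It remains to bound $n_k$.

\begin{lem}\label{l:doob}
For integers $1\le h\le n$ and any $A>0$,
\[
\P\Big(n_k>n,\ \max_{1\le i\le h}M(k+i,k+n)\ge A\Big)\le\frac{K_0e^{(K+\delta)h}}A .
\]
\end{lem}

\begin{proof}
The process $R(t)=M(t,k+n)\exp\int_k^t(\mu-\delta)$ is a positive bounded martingale on $[k,k+n]$. Let $\tau=\inf\{t\in[k,k+1):M(t,k+n)<K_0\}$. If $n_k>n$, then $\tau<k+1$, and $M(\tau,k+n)\le K_0$ by right continuity. On the event in the statement we thus have
\[
\sup_{\tau\le t\le k+n}R(t)/R(\tau)\ge Ae^{-(K+\delta)h}/K_0 .
\]
Apply Doob's maximal inequality conditionally on $\G_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(ii)]
Choose $\eta>0$ with $\delta+\eta<\Lambda$, and fix $k$. By Lemma \ref{l:const}, almost surely
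\[
M(k+1,k+n)=e^{-\delta(n-1)}m_{k+1,n-1}\ge e^{\eta n}
\]
for infinitely many $n$. Apply Lemma \ref{l:doob} with $h=1$ and $A=e^{\eta n}$. By the Borel--Cantelli lemma, only finitely many of these $n$ satisfy $n_k>n$. Thus every $n_k$ is finite, and $\ell$ is bounded away from zero on bounded intervals.

If $\tau_0<\infty$, there is $s<\tau_0$ such that $X<\ell$ on $[s,\tau_0]$. There is no harvesting on this interval, so \eqref{e:voc} gives $X(\tau_0)=\widehat G(s,\tau_0)X(s)>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(iii)]
\emph{Step 1: the level $\ell$ is not too small in the past.}
Choose $\eta>0$ with $\delta+\eta<\uL$. Call year $j$ \emph{rich} if $e^{-\delta n}m_{j,n}\ge e^{\eta n}/L$ for all $n\ge0$. Fix $L$ so large that this has positive $\P^*$-probability. Let $g_k=\min\{i\ge1:k+i\text{ is rich}\}$. Under $\P^*$, the rich years have a positive asymptotic density among the negative integers. Hence $g_{-j}/j\to0$ almost surely as $j\to\infty$.

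Choose $\beta\in(0,1)$ with $(K+\delta+\eta)\beta\le\eta/2$. If $g_k\le\beta n$, then $M(k+g_k,k+n)\ge e^{\eta(1-\beta)n}/L$. Lemma \ref{l:doob} with $h=\lfloor\beta n\rfloor$ gives
\[
\P(n_k>n,\ g_k\le\beta n)\le K_0Le^{-\eta n/2},
\]
the event being empty if $\beta n<1$.

Put $\gamma=r/(4\kappa)$. For an integer $N\ge1$, let $E_{k,N}$ be the event that $n_{k-j}\le N+\gamma j$ for all $0\le j\le k$. If $C$ bounds the density in Assumption \ref{a:2}, then
\[
\P(E_{k,N}^c)\le C\,\P^*\big(g_{-j}>\beta(N+\lfloor\gamma j\rfloor)\text{ for some }j\ge0\big)+K_0L\sum_{j\ge0}e^{-\eta(N+\lfloor\gamma j\rfloor)/2}.
\]
The right side does not depend on $k$ and tends to zero as $N\to\infty$.

\emph{Step 2: recovery.}
Fix $t$, let $k=\lfloor t\rfloor$, and take $N$ so large that $e^{-\kappa N}\le\min(x,1,r/(4K))$. On $E_{k,N}$,
\[
\ell(s)\ge b(s):=\exp\big(-\kappa N-r(t-s+1)/4\big),\qquad0\le s\le t .
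\]
Let $s$ be the last time in $[0,t]$ at which $X(s)\ge b(s)$. It exists because $x\ge b(0)$. On $(s,t]$ there is no harvesting, and $f(v,X(v))\ge\mu(v)-r/4$. By \eqref{e:voc}, on $E_{k,N}$,
\begin{equation}\label{e:low}
\log X(t)\ge-\kappa N-r/4+D_1(t)+D_2(t),
\end{equation}
where
\[
D_1(t)=\inf_{s\le t}\int_s^t\Big(\mu-\frac{\sigma^2}2-\frac{3r}4\Big)dv,\qquad D_2(t)=\inf_{s\le t}\Big(\int_s^t\sigma\,dw+\frac r4(t-s)\Big).
\]

\emph{Step 3: tightness.}
Let $r_i=\int_i^{i+1}(\mu-\sigma^2/2)$. Up to a bounded error, $D_1(t)$ equals $\min_{0\le j\le k}\sum_{i=1}^j(r_{k-i}-3r/4)$. By the ergodic theorem, $\inf_{j\ge0}\sum_{i=1}^j(r_{-i}-3r/4)$ is finite $\P^*$-almost surely. So the family $(D_1(t))_{t\ge0}$ is tight.

Given $\G$, the process $v\mapsto\int_{t-v}^t\sigma\,dw$ is a Brownian motion run on a deterministic clock of speed at most $K^2$. The exponential martingale inequality gives $\P(D_2(t)\le-z)\le e^{-rz/(2K^2)}$.

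Together with \eqref{e:low}, these bounds show that
\[
\limsup_{\e\to0}\ \sup_{t\ge0}\P(X(t)<\e)\le\sup_k\P(E^c_{k,N}).
\]
Let $N\to\infty$ and use Step 1.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:markov}]
By periodicity and the Markov property, $\xi_k$ is a fixed function of the path of $\alpha$ on $[k,k+1]$. These paths form a stationary ergodic sequence if $\alpha(0)$ has law $\nu$. Any other initial law has a bounded density with respect to $\nu$. So Assumption \ref{a:2} holds.

By \eqref{e:floquet}, the process $\phi(t,\alpha(t))\exp\int_0^t(\mu-\lambda)$ is a martingale. With $c=\min\phi/\max\phi$, it follows that
\[
c\,e^{(\lambda-\delta)(T-t)}\le M(t,T)\le c^{-1}e^{(\lambda-\delta)(T-t)} .
\]
Hence $\uL=\Lambda=\lambda$. If $\delta<\lambda$, then $n(t)$ is bounded by a deterministic constant, so $\ell$ has a constant positive lower bound.

Finally, multiply \eqref{e:floquet} by $\nu_i/\phi(t,i)$, sum over $i$, and integrate over a period. Since $\nu Q=0$, we have $\sum_{i\ne j}\nu_iq_{ij}\log(\phi(t,j)/\phi(t,i))=0$. Therefore
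\[
\lambda-\bar\mu=\int_0^1\sum_{i\ne j}\nu_iq_{ij}\Big(\frac{\phi(t,j)}{\phi(t,i)}-1-\log\frac{\phi(t,j)}{\phi(t,i)}\Big)dt\ge0 .
\]
By irreducibility, equality forces $\phi(t,i)$ to be independent of $i$. By \eqref{e:floquet}, the same is then true of $\mu(t,i)$ for almost every $t$. Conversely, in that case $m_{0,n}=e^{\bar\mu n}$, and $\Lambda=\bar\mu$.
\end{proof}

\end{document}
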